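# A short proof of the stability criterion for two-station multiclass fluid networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas, Gamarnik and Tsitsiklis proved that an open multiclass fluid network with two stations is stable under all work-conserving policies exactly when both loads are below one and a certain homogeneous linear program has only the zero solution. We give a short, self-contained proof. Solutions of the program are closed quadrilaterals in the state space. Going around a nontrivial one produces a trajectory that never empties. If there is none, Farkas' lemma supplies four linear forms, and an explicit maximum of minima of these and the two workloads is a Lyapunov function. The proof needs neither a decomposition of trajectories nor the existence of a stabilizing policy. From the same four forms we recover the exactness of the convex piecewise linear Lyapunov test for two stations.

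## 1 Introduction

Loads below one do not guarantee that a multiclass network is stable under every work-conserving policy. Examples were given by Kumar and Seidman [13], Lu and Kumar [14], Rybko and Stolyar [15] and, for FIFO, Bramson [5]. Dai [7] showed that stability of a stochastic network can be deduced from that of its fluid model. Sufficient conditions covering all work-conserving policies were obtained from convex piecewise linear Lyapunov functions by Botvich and Zamyatin [4], Dai and Weiss [9], and Down and Meyn [11].

For fluid networks with two stations, Bertsimas, Gamarnik and Tsitsiklis [3, Theorem 3] found an exact criterion, in terms of a linear program LP[0]. Their proof of sufficiency cuts a stable trajectory into possibly infinitely many pieces of four types, and sums over each type to bound the emptying time by an auxiliary linear program. It then splices a hypothetical unstable policy with a stable one, whose existence is taken as known. Their Section 4 gives a second route: it dualizes the Down–Meyn test and transforms the dual into LP[0] through a chain of programs. For necessity they construct a periodic trajectory and exclude its possible degeneracies one at a time.

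Later, Dai and Vande Vate [8] used network flows and piecewise linear Lyapunov functions to describe the two-station stability region explicitly when routing is deterministic. Gamarnik and Hasenbein [12] used a decomposition of two-station trajectories to transfer instability to stochastic networks. For general routing we know of no proof of the criterion other than those in [3].

The criterion is due to [3]. What this paper adds is the following.

1. In Section 3.2 we prove sufficiency by dualizing LP[0] itself. If the Lyapunov function is not required to be convex, it can be written down directly from the multipliers. This removes the decomposition, the auxiliary programs and the stabilizing policy.

2. In Section 3.3 we prove necessity with the periodic trajectory of [3]. One workload inequality replaces all of the nondegeneracy arguments.

3. In Section 4, which the main theorem does not use, we turn the same multipliers into a convex Lyapunov function. This recovers [3, Corollary 1].

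Some ingredients are borrowed. Maxima and minima are used to merge several Lyapunov functions into one in the theory of switched systems; see Ahmadi et al. [1], Angeli et al. [2] and Della Rossa et al. [10]. We differentiate a piecewise linear function along a fluid trajectory in the manner of [9]. Lemma 1(b) rests on the familiar way of draining a fluid network along a straight line (see Weiss [17]). Apart from elementary real analysis, the only result used without proof is Farkas' lemma.

## 2 Notation

The classes $1,\dots,n$ are partitioned into nonempty sets $\sigma_1,\sigma_2$, served at stations 1 and 2. The data are arrival rates $\alpha_k\ge0$, service rates $\mu_k>0$, and a substochastic routing matrix $P=(p_{kl})$ with spectral radius below one. Primes denote transposes. Put

$$M=\operatorname{diag}(\mu_1,\dots,\mu_n),\qquad A=(I-P')M,\qquad c_i(x)=\sum_{k\in\sigma_i}x_k .$$

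The matrix $A^{-1}=M^{-1}\sum_{m\ge0}(P')^m$ is nonnegative. The load of station $i$ is $\rho_i=c_i(A^{-1}\alpha)$, and the *load condition* $\rho<e$ means $\rho_1<1$ and $\rho_2<1$.

A *move* is a pair $(\tau,x)$, consisting of a duration and a vector of service times, such that $x\ge0$, $c_1(x)\le\tau$ and $c_2(x)\le\tau$. Its *displacement* is

$$d(\tau,x)=\alpha\tau-Ax .$$

Let $K_i$ be the set of moves that keep station $i$ busy, that is, with $c_i(x)=\tau$, and let $K_{12}=K_1\cap K_2$. Let

$$F_i=\{q\in\mathbb R^n_+ : q_k=0\text{ for }k\notin\sigma_i\}$$

be the set of states whose fluid is all at station $i$. These sets are polyhedral cones.

A *work-conserving trajectory* is a function

$$Q(t)=Q(0)+\alpha t-AT(t)\ge0,\qquad t\ge0,\quad T(0)=0,$$

with the following property. For all $s<t$, the pair $(t-s,\,T(t)-T(s))$ is a move, and it lies in $K_i$ whenever $c_i(Q)>0$ throughout $[s,t]$. In particular, $T$ and $Q$ are Lipschitz. As in [3], the network is *stable* if every work-conserving trajectory, from every initial state, reaches zero.

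The load condition is necessary for stability (Chen [6]). Indeed, if $\rho_i\ge1$, a trajectory with $Q(0)=\alpha$ satisfies

$$c_i(A^{-1}Q(t))=\rho_i+\rho_it-c_i(T(t))\ge1\qquad\text{for all }t .$$

For completeness, we recall why a work-conserving trajectory exists from any state. For $\varepsilon>0$, solve the Lipschitz differential equation $\dot T_k=Q_k^+/(\varepsilon+c_i(Q^+))$, $k\in\sigma_i$, with $Q=Q(0)+\alpha t-AT$. Its solution has $Q\ge0$, because $Q_k\le0$ implies $\dot Q_k\ge0$. By Arzelà–Ascoli, a subsequence converges locally uniformly as $\varepsilon\to0$. On a compact interval where the limit has $c_i(Q)>0$, the rates $c_i(\dot T)$ tend uniformly to one, so the limit is work-conserving.

## 3 Stability conditions for networks with two stations

We assume $\rho<e$ until Theorem 3.

### 3.1 The linear program and the workloads

The unknowns of LP[0] are four moves $(\tau_j,x^j)$, $j=1,\dots,4$. Their displacements $d^j=d(\tau_j,x^j)$ must satisfy $d^1+d^2+d^3+d^4=0$, and the remaining constraints are as follows.

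| $j$ | $(\tau_j,x^j)$ lies in | $d^j$ on $\sigma_1$ | $d^j$ on $\sigma_2$ |
|---|---|---|---|
| 1 | $K_1$ | free | $=0$ |
| 2 | $K_{12}$ | $\le0$ | $\ge0$ |
| 3 | $K_2$ | $=0$ | free |
| 4 | $K_{12}$ | $\ge0$ | $\le0$ |

These are constraints (9)–(19) of [3], where $x^j_k$ is written $\tau^j_k$. (The superscript 2 in (11) there is a misprint for 3.) A solution is nonzero exactly when $\sum_j\tau_j>0$. Indices $j$ are read modulo 4.

The constraints on the displacements say that they are the sides of a quadrilateral with two corners in each $F_i$.

**Proposition 1** *Four moves in $K_1,K_{12},K_2,K_{12}$, respectively, solve LP[0] if and only if there are $q^1,q^2\in F_1$ and $q^3,q^4\in F_2$ with*

$$d^j=q^{j+1}-q^j,\qquad j=1,\dots,4. \tag{1}$$

**Proof:** Equations (1) clearly imply the constraints. Conversely, rows 2 and 4 of the table let us write $d^2=q^3-q^2$ and $d^4=q^1-q^4$, with $q^1,q^2\in F_1$ and $q^3,q^4\in F_2$. Since the displacements sum to zero,

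$$d^1-(q^2-q^1)=(q^4-q^3)-d^3 .$$

The left side vanishes on $\sigma_2$ and the right side on $\sigma_1$, so both are zero. $\square$

We say that a linear form $L$ on $\mathbb R^n$ *descends on* a set $K$ of moves if

$$L(d(\tau,x))\le-\tau\qquad\text{for all }(\tau,x)\in K .$$

The basic examples are the normalized workloads

$$V^i(q)=\frac{c_i(A^{-1}q)}{1-\rho_i},\qquad i=1,2 .$$

**Lemma 1** *(a) $V^i$ is nonnegative on $\mathbb R^n_+$ and descends on $K_i$.*

*(b) If $L$ descends on $K_i$, then $L(q)\ge V^i(q)$ for every $q\ge0$ with $V^i(q)=\max\{V^1(q),V^2(q)\}$.*

**Proof:** For any $\tau\in\mathbb R$ and $x\in\mathbb R^n$, the definitions give

$$\tau+V^h(d(\tau,x))=\frac{\tau-c_h(x)}{1-\rho_h},\qquad h=1,2. \tag{2}$$

Together with $A^{-1}\ge0$, this proves (a). For (b), take $\tau=V^i(q)$ and $x=A^{-1}(\alpha\tau+q)\ge0$, so that $d(\tau,x)=-q$. The left side of (2) is nonnegative for both $h$ and zero for $h=i$. Hence $(\tau,x)\in K_i$, and $L(-q)\le-\tau$. $\square$

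### 3.2 Sufficiency of the conditions

We use Farkas' lemma [16, Section 7.3] in the following form. *Let $Z$ be a polyhedral cone, $B$ a linear map and $f$ a linear form. If $f(z)\le0$ for all $z\in Z$ with $Bz=0$, then there is a linear form $L$ such that $f(z)+L(Bz)\le0$ for all $z\in Z$.*

**Theorem 1 (Sufficiency)** *Suppose that $\rho<e$ and that LP[0] has only the zero solution. Then every work-conserving trajectory satisfies $Q(t)=0$ for all $t\ge\Phi(Q(0))$, where $\Phi$ is the piecewise linear function (4) below.*

**Proof:** *Step 1: the multipliers.* Let $Z$ be the cone of all choices of four moves in $K_1,K_{12},K_2,K_{12}$ and four points $q^1,q^2\in F_1$, $q^3,q^4\in F_2$. By Proposition 1, equations (1) force $\sum_j\tau_j=0$ on $Z$. Farkas' lemma gives linear forms $L^1,\dots,L^4$ such that

$$\sum_{j=1}^4\Big[\tau_j+L^j\big(d^j+q^j-q^{j+1}\big)\Big]\le0\qquad\text{on }Z .$$

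Set everything to zero except one move. This shows that $L^1,L^2,L^3,L^4$ descend on $K_1,K_{12},K_2,K_{12}$, respectively. Next set everything to zero except one point $q^j$. This gives $L^j(q^j)\le L^{j-1}(q^j)$, that is,

$$L^2\le L^1\le L^4\ \text{ on }F_1,\qquad L^4\le L^3\le L^2\ \text{ on }F_2 . \tag{3}$$

*Step 2: the Lyapunov function.* Define

$$\Phi=\max\Big\{\min(L^1,L^4),\ \min(L^2,L^3),\ \min(V^1,V^2)\Big\}. \tag{4}$$

Then $\Phi(0)=0$, and the third term makes $\Phi$ nonnegative on $\mathbb R^n_+$. For a state $q\ne0$, let $K(q)$ be the cone of moves that keep every nonempty station busy. We claim that

$$\Phi(q)=\ell(q)\ \text{ for some }\ell\in\{L^1,L^2,L^3,L^4,V^1,V^2\}\text{ that descends on }K(q). \tag{5}$$

If both stations are nonempty, this holds because all six forms descend on $K_{12}$.

If $q\in F_1$, then $K(q)=K_1$, and (3) reduces (4) to

$$\Phi(q)=\max\big\{L^1(q),\ \min(V^1(q),V^2(q))\big\}.$$

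When $V^1(q)\le V^2(q)$, this is $L^1(q)$ or $V^1(q)$. Otherwise it is $L^1(q)$, by Lemma 1(b). Both $L^1$ and $V^1$ descend on $K_1$. The case $q\in F_2$ is symmetric, with $L^3$ and $V^2$. This proves (5).

*Step 3: descent along a trajectory.* Let $Q$ be work-conserving and put $\varphi(t)=\Phi(Q(t))$. A Lipschitz function has derivative zero at almost all of its zeros, since a zero with nonzero derivative is isolated. Apply this to $\varphi$ and to the six functions $\varphi-\ell\circ Q$. For almost every $t$, we find that $\dot\varphi(t)=0$ if $Q(t)=0$, and that $\dot\varphi(t)=\ell(\dot Q(t))$ for each of the six forms with $\ell(Q(t))=\varphi(t)$.

A station that is nonempty at time $t$ is nonempty at nearby times. So if $Q(t)\ne0$ and $\dot T(t)$ exists, then $(1,\dot T(t))\in K(Q(t))$. The displacement of this move is $\dot Q(t)$. By (5), $\dot\varphi(t)\le-1$ for almost every $t$ with $Q(t)\ne0$. Integrating and using $\varphi\ge0$ gives

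$$\operatorname{meas}\{t>s: Q(t)\ne0\}\le\varphi(s)\qquad\text{for every }s\ge0 .$$

If $Q(s)=0$, this open set has measure zero and is therefore empty. Thus a trajectory that reaches zero stays there. Taking $s=0$ shows that it does so by time $\Phi(Q(0))$. $\square$

### 3.3 Necessity of the conditions

**Theorem 2 (Necessity)** *Suppose that $\rho<e$ and that LP[0] has a nonzero solution. Then some periodic work-conserving trajectory never reaches zero.*

**Proof:** Take $q^1,\dots,q^4$ from Proposition 1 and start at $q^1$. For $j=1,2,3,4$ in turn, use the constant rates $\dot T=x^j/\tau_j$ for a time $\tau_j$, and repeat forever. A move with $\tau_j=0$ has $d^j=0$ and is skipped.

By (1), the state runs along the segments $[q^j,q^{j+1}]$, so it is nonnegative and periodic. Station 2 can idle only on $[q^1,q^2]\subset F_1$, where it is empty. Station 1 can idle only on $[q^3,q^4]\subset F_2$, where it is empty. The trajectory is therefore work-conserving.

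Each of the four moves keeps some station busy. So for every $t$ there are $\varepsilon>0$ and a station $i$ that is busy throughout $[t,t+\varepsilon]$. By Lemma 1(a),

$$V^i(Q(t))\ge V^i(Q(t+\varepsilon))+\varepsilon>0 ,$$

and hence $Q(t)\ne0$. $\square$

Theorems 1 and 2, with the necessity of the load condition from Section 2, give the main theorem.

**Theorem 3 (Bertsimas, Gamarnik and Tsitsiklis)** *For a two-station fluid network as in Section 2, the following are equivalent:*

1. *The network is stable under all work-conserving policies.*
2. *$\rho<e$, and LP[0] has only the zero solution.*

By Theorem 1, the statement remains true if stability is taken to mean that every trajectory reaches zero and stays there. It also remains true if this must happen within a time proportional to $\|Q(0)\|$, uniformly over policies.

## 4 On convex piecewise linear Lyapunov functions

The proof of Theorem 3 is complete. We now derive the two other forms of the criterion given in [3, Section 4].

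For a linear form $L(q)=\sum_kL_kq_k$, put

$$g_k(L)=\mu_k\Big(L_k-\sum_lp_{kl}L_l\Big),\qquad m_i(L)=\min_{k\in\sigma_i}g_k(L).$$

Then $L(Ax)=\sum_kg_k(L)x_k$. Maximizing $L(d(1,x))$ over $x$ shows that

$$L\text{ descends on }K_{12}\iff 1+L(\alpha)\le m_1(L)+m_2(L), \tag{6}$$

$$L\text{ descends on }K_1\iff 1+L(\alpha)\le m_1(L)+\min\{0,m_2(L)\}, \tag{7}$$

and symmetrically for $K_2$. The two programs can now be stated.

**LP[md]** is the Down–Meyn test, extended in [3] to general routing. It asks for linear forms $G,H$ with nonnegative coefficients such that

$$G\text{ descends on }K_1,\quad H\text{ descends on }K_2,\quad G\ge H\text{ on }F_1,\quad H\ge G\text{ on }F_2 . \tag{8}$$

In [3], the term $\min\{0,\cdot\}$ in (7) and its analogue for $K_2$ are expressed through two auxiliary variables. The associated convex Lyapunov function is $\max(G,H)$.

**DLP[2]** asks for moves $(s,X)\in K_1$ and $(t,Y)\in K_2$ such that $d(s,X)=-d(t,Y)$, with this vector nonnegative on $\sigma_1$ and nonpositive on $\sigma_2$. (The first sum in (22) of [3] is to be read over $\sigma_2$.)

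**Corollary 1** *For a two-station network with $\rho<e$, each of the following is equivalent to stability:*

*(a) LP[0] has only the zero solution.*

*(b) LP[md] is feasible.*

*(c) DLP[2] has only the zero solution.*

**Proof:** By Theorem 3, it suffices to show that (a), (b) and (c) are equivalent.

(b) $\Rightarrow$ (c). For a solution of DLP[2], (8) gives

$$0\le(G-H)(d(s,X))=G(d(s,X))+H(d(t,Y))\le-s-t .$$

Hence both moves are zero.

(c) $\Rightarrow$ (a). In a solution of LP[0], add move 4 to move 1, and move 2 to move 3. The resulting moves lie in $K_1$ and $K_2$, and their displacements are $q^2-q^4$ and $q^4-q^2$. They solve DLP[2], so $\sum_j\tau_j=0$.

(a) $\Rightarrow$ (b). Take $L^1,\dots,L^4$ from the proof of Theorem 1. We first find a form $G$ that descends on $K_1$ and satisfies

$$G\ge L^1\text{ on }F_1,\qquad G\le L^3\text{ on }F_2 . \tag{9}$$

If $m_2(L^4)\le0$, then $G=L^4$ works, by (3), (6) and (7).

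Otherwise put $G_k=\min(L^1_k,L^4_k)$. By (3), $G_k=L^1_k$ on $\sigma_1$, and (9) holds. Since $P\ge0$, we have $g_k(G)\ge g_k(L^j)$ whenever $j\in\{1,4\}$ and $G_k=L^j_k$. Therefore

$$m_1(G)\ge m_1(L^1),\qquad m_2(G)\ge\min\{0,m_2(L^1)\},\qquad G(\alpha)\le L^1(\alpha),$$

so $G$ inherits the inequality in (7) from $L^1$.

By symmetry, some $H$ descends on $K_2$ and satisfies $H\ge L^3$ on $F_2$ and $H\le L^1$ on $F_1$. The pair $G,H$ satisfies (8).

It remains to make the coefficients nonnegative. Put $v=\max\{0,-m_2(G)\}$ and $w=\max\{0,-m_1(H)\}$, and add to both $G$ and $H$ the form

$$S(q)=w\,c_1(A^{-1}q)+v\,c_2(A^{-1}q).$$

This leaves $G-H$ unchanged. The number $g_k(S)$ equals $w$ on $\sigma_1$ and $v$ on $\sigma_2$, and $S(\alpha)\le v+w$. So the new $G$ satisfies

$$m_2(G)\ge0,\qquad 1+G(\alpha)\le m_1(G),$$

and it still descends on $K_1$. Moreover,

$$G(\alpha)=\sum_kg_k(G)\,(A^{-1}\alpha)_k\ge\rho_1m_1(G),$$

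whence $(1-\rho_1)m_1(G)\ge1$. Thus every $g_k(G)$ is nonnegative, and $G(q)=\sum_kg_k(G)(A^{-1}q)_k\ge0$ for all $q\ge0$. The same argument applies to $H$. $\square$

## 5 Conclusions

Under the load condition, the two-station criterion is a theorem of the alternative. Either LP[0] describes a quadrilateral that the network can follow forever, or its multipliers combine, through (4), into a Lyapunov function. Convexity of that function is not needed for the criterion, and it can be restored afterwards.

The argument uses the fact that, with two stations, a nonzero state has at most one empty station. We have not treated the further results of [3] on the program LP[Q(0)] or on networks with more than two stations.
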